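# One Pairing for Every Fleet in Ride-Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

The ride-sharing algorithm of Bei and Zhang first pairs the requests, without looking at the cars, and then sends cars to the pairs. Its guarantee requires exactly twice as many requests as cars. We ask whether the requests can be paired when neither the positions nor the number of the cars is known, and show that they can. For cars that serve at most two requests, in any metric, we compute in polynomial time a single pairing such that every fleet has an allocation in which only paired requests share a car and the total distance is within a constant factor of optimal. Allocations must serve as many requests as the fleet allows, and paired requests may ride separately when there are spare cars. Our constant, $2^{36}$, is far from practical. We also show that no constant below $1+\sqrt3$ is possible.

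## Introduction

A ride-sharing platform decides who rides with whom, and which car serves them. It is convenient to make the first decision before the second, since requests may be booked long before the platform knows which drivers will be working.

Formally, there are $m$ requests and $n$ cars in a metric space, and a car takes at most two requests. The goal is to serve $\min\{m,2n\}$ requests with the least total driving distance. For $m=2n$, Bei and Zhang (2018) gave a 2.5-approximation whose first phase, a minimum weight perfect matching of the requests, never reads the car locations. In that case little is lost by pairing first.

When $m\ne 2n$, the location of the cars matters much more. If cars are scarce, the fleet determines who should be served. If they are plentiful, it determines who should ride alone. A single car needs a cheap pair near it, wherever it appears, while a full fleet needs the whole pairing to be cheap. Minimum weight matching fails the first demand by an unbounded factor, and greedy matching fails the second. There are similar demands for every region and every density of cars.

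In this paper we show that one pairing meets all these demands up to an absolute constant (Theorem 2). The result follows from a general fact about metric matchings (Theorem 3). Suppose a point may be left unmatched at a penalty. Then one matching is near-optimal for all 1-Lipschitz penalty functions at once, with no loss in the penalty term. Our contribution is the existence and efficient construction of such a matching. We have not optimized the constant.

### Related Work

For $m=2n$, Luo and Spieksma (2020; 2022) improved the ratio to 2, again pairing without regard to the cars. For $m\neq 2n$, their 2020 paper sketches a 3-approximation that uses the car locations throughout, and notes that it is unclear how to extend the pair-first algorithm. Zhao, Xiao, and Su (2026) treat larger capacities with a known fleet. We know of no earlier constant guarantee for a pairing chosen independently of an unbalanced fleet.

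The closest work on matchings is by Matuschke, Schmidt-Kraepelin, and Verschae (2019). They construct perfect matchings that can be repaired cheaply, with few deletions, after new points arrive. They handle any metric if the number of arrivals is known, and the line if it is not. Their algorithm for the line selects paths by a density condition, as ours does.

The doubling method of Lin et al. (2010) produces nested solutions that are good for every cardinality, and it would suffice for constant penalties in Theorem 3. Our difficulty is that the penalty varies from place to place. The obvious local remedy is to insist on greedy or approximately stable matchings, but this costs a polynomial factor (Reingold and Tarjan 1981; Emek, Langner, and Wattenhofer 2011).

Our guarantee is universal in the sense of Jia et al. (2005), who studied TSP, Steiner tree and set cover. The first phase of our algorithm and the degree count in Lemma 8 are due to Goemans and Williamson (1995). The third phase borrows the idea of a Calderón–Zygmund stopping time.

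## Preliminaries

A metric may give distance zero to distinct points. For a function $f$ and a finite set $S$, write $f(S)=\sum_{x\in S}f(x)$. Running times refer to rational distances.

**Problem formulation.** Let $w$ be a metric, and let $w(a_1,\dots,a_r)$ be the length of the walk $a_1,\dots,a_r$. Request $i\in R=\{1,\dots,m\}$ goes from $s_i$ to $t_i$ and has length $\ell_i=w(s_i,t_i)$. A *fleet* $D$ consists of $n$ drivers, with driver $k$ at $d_k$. Put
$$u_{ij}=\min\{w(s_i,s_j,t_i,t_j),\ w(s_i,s_j,t_j,t_i)\}.$$
An idle driver costs nothing, and
$$cost(k,\{i\})=w(d_k,s_i)+\ell_i,$$
$$cost(k,\{i,j\})=\min\{w(d_k,s_i)+u_{ij},\ w(d_k,s_j)+u_{ji}\}.$$
An *allocation* gives the drivers disjoint sets $R_k$ of at most two requests and serves $\min\{m,2n\}$ requests in total. The least total cost of an allocation is $OPT(D)$.

A *pairing* is a matching that leaves at most one element uncovered. An allocation *respects* a pairing $M$ of $R$ if every $R_k$ of size two belongs to $M$. We call $M$ *$\gamma$-universal* if every fleet $D$, of any size, has an allocation that respects $M$ and costs at most $\gamma\cdot OPT(D)$.

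Define a metric on $R$ by $\sigma(i,j)=w(s_i,s_j)+\ell_i+\ell_j$ for $i\ne j$. Then
$$\sigma(i,j)/2\le u_{ij}\le 2\sigma(i,j).\tag{1}$$
The lower bound adds the inequalities $u_{ij}\ge w(s_i,s_j)+\ell_j$ and $u_{ij}\ge\ell_i$. The upper bound uses the route $s_i,s_j,t_j,t_i$ and $w(t_j,t_i)\le\sigma(i,j)$.

**Remark.** One may also allow the route $s_i,t_i,s_j,t_j$ in $u_{ij}$. Inequality (1) and the proof of Theorem 2 are unaffected.

## Lower Bound

**Theorem 1** *There are four requests on a line that have no $\gamma$-universal pairing with $\gamma<1+\sqrt3$.*

**Proof** Let $g=(\sqrt3-1)/2$. Requests $1,2,3,4$ are $-1\to0$, $0\to0$, $g\to g$ and $1+g\to g$.

A single driver at $0$ serves $\{2,3\}$ at cost $2g$, and any other pair at cost at least 2. So a pairing without $\{2,3\}$ has ratio at least $1/g=1+\sqrt3$.

For the pairing $\{\{2,3\},\{1,4\}\}$, place drivers at $-1$ and $1+g$. They pay $(1+2g)+(3+2g)$, whereas $\{1,2\}$ and $\{3,4\}$ cost 2 in total. The ratio is at least $2+2g=1+\sqrt3$. $\square$

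Hence the ratios 2.5 and 2 cannot be kept when the fleet size is unknown.

The known pairing rules have no finite ratio. Replace requests 1 and 4 by trips of length zero at $-1$ and $1+g$, and let $g\to0$. The minimum weight matching is $\{\{1,2\},\{3,4\}\}$, and a single driver at 0 loses a factor $1/g$. For $m>2n$, Bei and Zhang experiment with the cheapest matching of size $n$. This also fails, already for $n=1$: the cheapest pair may be arbitrarily far from a driver who stands next to an almost equally cheap pair.

## Algorithm

The algorithm works on any finite metric $(T,\delta)$, whose elements we call *terminals*. For ride-sharing we take $T=R$ and $\delta=3\sigma$. If $|T|$ is odd, add a dummy terminal at distance $2\operatorname{diam}(T)$ from all others and delete it at the end. We now assume that $|T|$ is even. Set
$$A=2^{17},\qquad c=A^2,\qquad L_j=A\,2^j\quad(j\in\mathbb Z).$$

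**Phase 1: moats.** Start at time 0 with singleton *clusters* and an empty forest $F$. Every cluster $S$ has a variable $y_S$, initially zero. It grows at unit rate while $S$ is a current cluster of odd size.

Suppose terminals $x,x'$ lie in different current clusters, at least one of them odd, and the variables of all clusters separating $x$ from $x'$ sum to $\delta(x,x')$. Then add the edge $xx'$ to $F$ and merge the two clusters. Ties are handled one at a time. The phase ends when all current clusters are even.

Initially all terminals are *alive*. When two odd clusters merge, their living terminals die and become *mates*. Thus a current odd cluster has exactly one living terminal, and an even one has none. Let $h(x)$ be the time at which $x$ dies. The path in $F$ between two mates is a *mate path*, and its *time* is their common value of $h$.

The following facts are immediate.

- The clusters form a laminar family, and each spans a subtree of $F$.
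- The variables of the clusters separating $x$ from $x'$ sum to at most $\delta(x,x')$, with equality on edges of $F$.
- By time $t$, the clusters containing a given terminal have grown by at most $t$ in total. So an edge added by time $t$ has length at most $2t$.

We also regard $F$ as a continuous space whose edges are segments. Let $\operatorname{dist}$ be distance along $F$, infinite between components, and let $|X|$ be the total length of $X\subseteq F$. Subsets of $F$ are taken up to finitely many points. If $X$ is a finite union of segments, $\partial X$ is its set of points of odd degree. Note that $\partial(X\triangle Y)=\partial X\triangle\partial Y$.

For an edge, and for each point inside it, let $\tau$ be the least time of a mate path using the edge, or $\infty$ if there is none. Terminal $x$ has *level* $j$ if $2^{j-1}<h(x)\le2^j$. The union of the mate paths of levels below $j$ is
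$$F_{<j}=\{z:\tau(z)\le2^{j-1}\}.$$

**Phase 2: early pairs.** Match the mates with $h=0$, which are at distance zero. In each level $j$, first match all mates with $\operatorname{dist}\le L_j$. Then, as long as possible, match any two unmatched terminals of level $j$ with $\operatorname{dist}\le L_j$.

The terminals matched so far are *early*. The path in $F$ joining an early pair of level $j$ is a *bridge* of level $j$. The other terminals are *late*. A late terminal of level $j$ is farther than $L_j$ from its mate and from every other late terminal of level $j$.

Let $J_j$ be the symmetric difference of all mate paths and all bridges of level $j$. Then $\partial J_j$ is the set of late terminals of level $j$.

**Phase 3: sweep.** Mate paths can overlap heavily, so we add them modulo 2 and cut the result apart. Start with $X=\emptyset$ and run one *round* for each integer $j$, from the highest level down to the lowest.

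Round $j$ first replaces $X$ by $X\triangle J_j$. Then, as long as possible, it removes from $X$ a path contained in $X$ of one of two kinds:

- a *weak cut* has length in $[L_j,2L_j]$, and at most half of its length lies in $F_{<j}$;
- a *short cut* has length in $(0,L_j)$, and both of its ends lie in $\partial X$.

Let $X_j$ be the value of $X$ after round $j$, with $X_j=\emptyset$ above the highest level. Lemma 4 shows that $X$ is empty at the end.

Each late terminal of level $j$ causes an *event* at its position at the start of round $j$. Each cut causes an event at each of its two ends. An event toggles the membership of its position in $\partial X$, so every position has an even number of events. At each position, *link* the first event to the second, the third to the fourth, and so on.

Links and cuts form cycles and paths on the set of events. We call the paths *trails*. Their ends are exactly the events of the late terminals, and we match the two ends of each trail.

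---

**Algorithm 1** UniversalPairing$(T,\delta)$

**Input:** A finite metric $(T,\delta)$.
**Output:** A pairing $M$ of $T$.

1. Grow moats to obtain $F$, the mates and the times $h$.
2. Put the early pairs in $M$, and set $X=\emptyset$.
3. **for** $j$ from the highest level down to the lowest **do**
4. &emsp;Set $X=X\triangle J_j$.
5. &emsp;Remove weak and short cuts until none remains.
6. **end for**
7. Add the two ends of each trail to $M$ as a pair, and output $M$.

---

## Analysis

**Theorem 2** *For any requests in any metric, Algorithm 1 on $(R,3\sigma)$ runs in polynomial time and outputs a $2^{36}$-universal pairing. Given a fleet, an allocation that respects the pairing and meets this bound is found by one bipartite matching computation.*

Let $\operatorname{len}(x)$ be the $\delta$-distance from $x$ to its partner in $M$, or $\infty$ if it has none. We derive Theorem 2 from the following statement.

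**Theorem 3** *Let $M$ be the output of Algorithm 1 on a finite metric $(T,\delta)$. Let $p:T\to\mathbb R_{\ge0}$ satisfy $|p(x)-p(x')|\le\delta(x,x')$ for all $x,x'$. Let $N$ be any matching, and let $U$ be the set of terminals it leaves uncovered. Then*
$$\sum_{x\in T}\min\{p(x),\operatorname{len}(x)\}\le p(U)+(c+3)\,\delta(N).$$

The proof compares both sides with $\sum_x\min\{p(x),c\,h(x)\}$. Lemma 6 handles the right side. Lemmas 7–11 handle the left side by charging long pairs to nearby mate paths of small time. In all the lemmas $|T|$ is even.

**Lemma 4** *Each $X_j$ splits into paths, called* pieces, *each with length in $[L_j,2L_j]$ and with more than half of its length in $F_{<j}$. Every point of $\partial X_j$ is an end of a piece. Algorithm 1 ends with $X=\emptyset$ and runs in polynomial time.*

**Proof** A weak cut reduces $|X|$ by at least $L_j$ and adds at most two points to $\partial X$. A short cut removes two points from $\partial X$. So each round terminates.

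The forest $X_j$ splits into edge-disjoint paths whose ends are exactly the points of $\partial X_j$. No short cut remains, so each path has length at least $L_j$ and can be divided into pieces with lengths in $[L_j,2L_j]$. No piece is a weak cut, which proves the first two claims. At the lowest level $|F_{<j}|=0$, so there are no pieces and $X_j=\emptyset$.

Phase 1 has fewer than $|T|$ merges, and each merge time involves at most one further division by 2. Hence the times have polynomial bit length and the number of rounds is polynomial. After step 4,
$$|X|\le|X_{j+1}|+|J_j|\le3|F_{<j+1}|+|T|L_j=O(|T|L_j).$$
So each round makes $O(|T|)$ weak cuts, and the total number of cuts is polynomial.

To find a weak cut, divide $X$ into segments within edges of $F$ and try all choices of segments for its two ends. Each choice gives a constant-size linear system in two variables, with coefficients from a fixed finite set. Choosing a vertex solution adds $O(1)$ bits to the common denominator. $\square$

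For the next lemma, fix any $U\subseteq T$ and call a cluster *free* if it is disjoint from $U$. Each $u\in U$ has *owner* $o(u)=u$ and *arrival time* $a(u)=0$. Suppose a free cluster merges with a non-free one at time $t$, through an edge whose end in the latter is $b$. Then each terminal $x$ of the free cluster gets $o(x)=o(b)$ and $a(x)=t$. A terminal that never gets an owner has $a(x)=\infty$.

**Lemma 5** *If $x$ has an owner, then all terminals on the path $P$ from $x$ to $o(x)$ have owner $o(x)$, and*
$$|P|\le a(x)+2\sum_{S\text{ free},\ S\cap P\ne\emptyset}y_S.$$

**Proof** The first claim follows by induction on the merges. The length $|P|$ is the sum over all clusters $S$ of $y_S$ times the number of edges of $P$ leaving $S$. This number is at most two, since $S$ spans a subtree.

A non-free cluster contains the owners of its terminals. If an edge of $P$ leaves such a cluster, the cluster therefore contains $o(x)$ but not $x$, and exactly one edge of $P$ leaves it. These clusters all contain $o(x)$ and stop growing by time $a(x)$. They contribute at most $a(x)$. $\square$

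Now fix $p$ as in Theorem 3 and put $q=p/c$. Extend $q$ linearly along the edges of $F$. It is $(1/c)$-Lipschitz for $\operatorname{dist}$, so
$$\operatorname{dist}(z,z')\le\tfrac c2\,q(z)\quad\Longrightarrow\quad\tfrac12q(z)\le q(z')\le\tfrac32q(z).\tag{2}$$

**Lemma 6** *For $N$ and $U$ as in Theorem 3,*
$$\sum_x\min\{p(x),c\,h(x)\}\le p(U)+(c+3)\,\delta(N).$$

**Proof** Let $Y$ be the sum of $y_S$ over the free clusters. Some edge of $N$ leaves each free odd cluster, so $Y\le\delta(N)$. Let $Y_u$ be the part of $Y$ from clusters whose terminals get owner $u$. Then $\sum_uY_u\le Y$.

Give each terminal $x$ the time interval $[0,\min\{q(x),h(x)\})$, and split it at $a(x)$. During the first part, $x$ is the living terminal of a free cluster. So the first parts have total length at most $Y$.

Consider the terminals $x$ with owner $u$ whose second part is nonempty. During that part $x$ is the living terminal of the cluster of $u$, so these parts are disjoint. Such an $x$ was alive in free clusters until time $a(x)$, so $a(x)\le Y_u$. Lemma 5 gives $\operatorname{dist}(x,u)\le3Y_u$. Hence these second parts all lie in $[0,\,q(u)+3Y_u/c]$.

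The total length of the intervals is therefore at most $Y+q(U)+3Y/c$. Multiplying by $c$ proves the lemma. $\square$

Let $B(v,\rho)$ be the set of terminals $x$ with $\operatorname{dist}(v,x)\le\rho$.

**Lemma 7** *Let $S$ be a cluster formed by time $t$, let $v\in S$ and $\rho\ge0$, and suppose $S\not\subseteq B(v,\rho)$. Then $h(S\cap B(v,\rho))\ge(\rho-t)/2$.*

**Proof** Apply Lemma 5 with $U=T\setminus B(v,\rho)$. Since $S$ is not free, $v$ has an owner in $S$ and $a(v)\le t$. The path to this owner lies in $S$ and is longer than $\rho$.

By laminarity, the free clusters meeting the path are subsets of $S\cap B(v,\rho)$. Attribute the growth of each to its living terminal. This shows that their variables sum to at most $h(S\cap B(v,\rho))$. $\square$

We use three sets, which depend on $p$ and are unknown to the algorithm:
$$\Phi=\{z\in F:\tau(z)\le8q(z)\},\qquad G=\{x\in T:h(x)\le16q(x)\},$$
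$$Z=\{x\text{ early}:h(x)\le32q(x)\}\cup\{x\text{ late}:h(x)\le q(x)\}.$$
The next two lemmas bound $|\Phi|$ in terms of $h(Z)$. It is essential that their constants do not grow with $A$.

**Lemma 8** $|\Phi|\le14\,h(G)$.

**Proof** In this proof $F$ is a graph on $T$, including its edges of length zero. We build a subforest $E$ covering $\Phi$ and bound its length.

*Construction.* Consider the edges $e$ of positive length that have an interior point $z_e\in\Phi$. Process them in nonincreasing order of $\tau(e)$, skipping any that is already in $E$.

For the current edge, let $\lambda=\tau(e)>0$ and choose a mate path $P$ of time $\lambda$ through $e$. From each end of $e$, walk along $P$ away from $e$. Stop at the first vertex, possibly the starting one, that

1. is incident with an edge already in $E$, or
2. is an end of $P$, or
3. is at distance at least $2\lambda$ from $e$.

If condition 1 fails there, call the vertex an *anchor* with *deadline* $\lambda$. Add $e$ and both walks to $E$, and label their edges $\lambda$. All these edges are new to $E$. They entered $F$ by time $\lambda$, so each has length at most $2\lambda$. They therefore lie within $6\lambda\le48q(z_e)$ of $z_e$.

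By (2), an anchor that is an end of $P$ belongs to $G$. Any other anchor has its own walk of length at least $2\lambda$. No vertex becomes an anchor twice. So the deadlines sum to at most $h(G)+|E|/2$.

Each end of a newly added path is an anchor or lies in an older component of $E$. By induction every component contains an anchor, and older anchors have deadlines at least $\lambda$. Thus an edge labelled $\lambda$ is connected in $E$, on each of its two sides, to an anchor with deadline at least $\lambda$.

*Degree count.* Fix a time $t$ at which no merge occurs, and contract the current clusters. The edges of $E$ between clusters form a forest, and their labels exceed $t$. A leaf cluster of this forest therefore contains an anchor with deadline greater than $t$.

Let $\nu(t)$ be the number of odd clusters of positive degree. In a forest, the sum of $\deg-2$ over the nodes of degree at least two is at most the number of leaves. So the degrees of the odd clusters sum to at most $2\nu(t)$ plus the number of anchors with deadline greater than $t$. The integral of this degree sum over time is $|E|$. Hence
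$$|E|\le2\int\nu(t)\,dt+h(G)+|E|/2.$$
It remains to show that $\int\nu\le3h(G)$.

*Charging.* Let $S$ be counted by $\nu(t)$. Take an edge of $E$ leaving $S$ at $v\in S$, and let $\lambda$, $P$ and $z=z_e$ belong to the step that added it. Then $t<\lambda\le8q(z)$. The cluster formed when the ends of $P$ die contains $S$, so $h\le\lambda$ on $S$.

Let $S'=S\cap B(v,32q(z))$. Each $x\in S'$ is within $80q(z)$ of $z$. By (2),
$$x\in G,\qquad t\le16q(x),\qquad 8q(x)\le12q(z).$$
If $S'=S$, charge the living terminal of $S$ at rate 1. Otherwise Lemma 7 gives $h(S')\ge12q(z)$, and we charge each $x\in S'$ at rate $h(x)/(8q(x))$. In both cases the total rate is at least 1.

A terminal lies in one current cluster at a time. So $x\in G$ receives at most $h(x)$ from charges of the first kind. Charges of the second kind stop at time $16q(x)$ and total at most $2h(x)$. $\square$

**Lemma 9** $h(G)\le8\,h(Z)$, *and hence* $|\Phi|\le112\,h(Z)$.

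**Proof** Let $x\in G\setminus Z$. Then $x$ is late and $q(x)<h(x)\le16q(x)$. Its mate is farther away than $A\,h(x)$. Let $S$ be the cluster formed when $x$ dies, and put $B_x=S\cap B(x,15h(x))$. Lemma 7 gives $h(B_x)\ge7h(x)$.

By (2), every $z\in B_x$ satisfies $h(z)\le h(x)\le32q(z)$. So if $z\notin Z$, then $z$ is late and $h(x)/32<h(z)\le h(x)$. This range meets at most six levels. Two late terminals of one such level are more than $A\,h(x)/32>30h(x)$ apart, so $B_x$ contains at most one from each level. It follows that
$$h(B_x\cap Z)\ge7h(x)-6h(x)=h(x).$$

Now fix $z$. If $z\in B_x$, then (2) gives $\frac23q(z)<h(x)\le32q(z)$, which allows at most seven levels for $x$. Two such terminals of the same level $j$ would be within $30\cdot2^j<L_j$ of each other, which is impossible. So $z$ lies in at most seven sets $B_x$. Summing over $x$ gives $h(G\setminus Z)\le7h(Z)$. $\square$

We turn to the sweep. A piece of $X_j$ is a *border piece* if it contains a point $z$ with $2^{j-3}\le q(z)\le2^j$. A weak cut of round $j$ is *low* if $2^j\le4q$ along all of it. Let $\Theta$ be the total length of the border pieces and $\Lambda$ that of the low weak cuts, both summed over all rounds.

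**Lemma 10** $\Theta\le10|\Phi|$ *and* $\Lambda\le22|\Phi|+2A\,h(Z)$.

**Proof** A border piece of $X_j$ has length at most $2L_j\le16A\,q(z)$, where $z$ is as in the definition. By (2), $2^{j-4}\le q\le\frac32\,2^j$ along the piece. More than half of it has $\tau\le2^{j-1}\le8q$ and so lies in $\Phi$. Pieces of one round do not overlap, and a given point satisfies these bounds on $q$ for at most five values of $j$. Hence $\Theta\le10|\Phi|$.

For $z\in F$, let $n(z)$ count the low weak cuts through $z$ whose round $j$ satisfies $z\notin F_{<j}$. By the definition of a weak cut, $\Lambda\le2\int_Fn(z)\,dz$.

Ignore the finitely many vertices and ends of cuts, and suppose $n(z)>0$. Let $K$ be the largest integer with $2^K\le4q(z)$, and let $b(z)$ count the bridges through $z$ of level at most $K$. All cuts counted by $n(z)$ have round at most $K$.

After a counted cut in round $j$, the point $z$ can return to $X$ only through some $J_i$ with $i<j$. Since $z\notin F_{<j}$, this requires a bridge of level $i$ through $z$. So every counted cut except the first has its own bridge.

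Before the first counted cut, either $z\in X_{K+1}$, or $z$ entered $X$ through some $J_i$ with $i\le K$. In the former case $z$ lies on a border piece, because $4q(z)<2^{K+1}\le8q(z)$. In the latter case $z$ lies on a further bridge, or it lies on a mate path of level $i$ and so belongs to $\Phi$. Therefore
$$\int_F n\le\Theta+|\Phi|+\int_F b,$$
where we set $b=0$ wherever $n=0$.

A bridge of level $i$ counted by some $b(z)$ has length at most $A2^i\le4A\,q(z)$. By (2), its ends $x,x'$ satisfy $h\le2^i\le8q$, so they belong to $Z$. Its length is at most $A(h(x)+h(x'))$. Distinct bridges have distinct end terminals, so $\int_F b\le A\,h(Z)$. This gives the bound on $\Lambda$. $\square$

**Lemma 11** $\displaystyle\sum_{x\in Z}\min\{p(x),\operatorname{len}(x)\}\le\frac c{32}\,h(Z)$.

**Proof** An early terminal has $\operatorname{len}(x)\le2A\,h(x)$.

Let $x\in Z$ be late, of level $i$. Choose $j$ with $2^{j-1}<q(x)\le2^j$, so that $i\le j$. Follow the trail from $x$, one cut at a time. Stop as soon as

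- (a) the trail ends, or
- (b) the length traversed is at least $p(x)/4$, or
- (c) the next cut has round greater than $j$.

Each traversed cut has length at most $2L_j<4A\,q(x)\le p(x)/4$. So we travel at most $p(x)/2$, and (2) gives $2^{j-2}<q<2^{j+1}$ along the way. In particular, all traversed weak cuts are low. Let $W_x$ be their total length. A trail has two ends, so $\sum_xW_x\le2\Lambda$.

Both events of a short cut remove a point from $\partial X$. Each is therefore linked to an earlier event that added the point, and that event belongs to a late terminal or a weak cut. So on our walk, each short cut directly follows either $x$, and is then shorter than $L_i$, or an earlier-made weak cut, and is then shorter than that cut. The length traversed is thus at most $L_i+2W_x$. In cases (a) and (b),
$$\min\{p(x),\operatorname{len}(x)\}\le4(L_i+2W_x)\le8A\,h(x)+8W_x.$$

In case (c) we have reached a link between an event of round at most $j$ and an event of round greater than $j$. Its position belongs to $\partial X_{j+1}$. By Lemma 4 it is an end of a piece $P$ of $X_{j+1}$, and our bounds on $q$ show that $P$ is a border piece. Charge to $P$ the amount
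$$p(x)\le c\,2^j=\tfrac A2L_{j+1}\le\tfrac A2|P|.$$
At each end of $P$, at most one link spans the end of round $j+1$, and that link is reached from at most two terminals. So $P$ is charged at most four times, and case (c) contributes at most $2A\Theta$ in total.

By Lemmas 9 and 10, the whole sum is at most
$$\begin{aligned}8A\,h(Z)+16\Lambda+2A\Theta&\le40A\,h(Z)+(352+20A)|\Phi|\\&\le(40+21\cdot112)A\,h(Z)\\&=2392A\,h(Z).\end{aligned}$$
Since $c/32=4096A$, the lemma follows. $\square$

We can now prove both theorems.

**Proof** [of Theorem 3] First let $|T|$ be even. For $x\in Z$ we have $\frac c{32}h(x)\le\min\{p(x),c\,h(x)\}$. For $x\notin Z$ we have $h(x)>q(x)$, so $p(x)=\min\{p(x),c\,h(x)\}$. Lemma 11 then gives
$$\sum_x\min\{p(x),\operatorname{len}(x)\}\le\sum_x\min\{p(x),c\,h(x)\},$$
and Lemma 6 finishes this case.

Now let $|T|$ be odd, with diameter $\Delta$. If $\min p>\Delta$, subtract $\min p-\Delta$ from $p$. The left side of the theorem falls by exactly this amount. The right side falls by at least as much, since $U\ne\emptyset$. So we may assume $\min p\le\Delta$, and hence $\max p\le2\Delta$. Giving the dummy terminal penalty zero keeps $p$ 1-Lipschitz. The partner of the dummy contributes its full penalty, so the even case gives the claim. $\square$

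**Proof** [of Theorem 2] The running time is given by Lemma 4. Fix a nonempty fleet and an optimal allocation $(R_k)$. Let $N$ consist of its sets of size two, and let $U$ be the set of requests not covered by $N$. Since $\delta=3\sigma$, inequality (1) gives $\delta(N)\le6\,OPT$.

Write $\hat p(i)=\min\{p(i),\operatorname{len}(i)\}$. For every nonnegative $p$ that is 1-Lipschitz for $\delta$, Theorem 3 gives
$$\hat p(R)\le p(U)+6(c+3)\,OPT.\tag{3}$$
We obtain $p$ from the dual of an assignment problem.

*Case 1: $2n\le m$.* Assign the drivers to distinct pairs of $M$ at minimum total cost $V$. By linear programming duality, $V=\sum_k\alpha_k-\sum_{e\in M}\beta_e$ for some $\alpha$ and some $\beta\ge0$ with $\alpha_k-\beta_e\le cost(k,e)$ for all $k,e$. Define
$$p(i)=\max\Big\{0,\ \max_k\big(\alpha_k-w(d_k,s_i)\big)\Big\}.$$
This function is nonnegative and 1-Lipschitz.

Let $e=\{i,j\}\in M$. For every $k$ we have $\beta_e\ge\alpha_k-w(d_k,s_i)-u_{ij}$. Also $\beta_e\ge0$, and $u_{ij}\le\operatorname{len}(i)$ by (1). Hence $\beta_e\ge p(i)-\hat p(i)$, and likewise for $j$. An unpaired request has $p=\hat p$. Therefore
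$$\sum_e\beta_e\ge\tfrac12\big(p(R)-\hat p(R)\big).$$

Every $R_k$ has size two, and each $i\in R_k$ satisfies $\alpha_k\le w(d_k,s_i)+p(i)\le cost(k,R_k)+p(i)$. Averaging over $i\in R_k$ and summing over $k$ gives
$$\sum_k\alpha_k\le OPT+\tfrac12p(R\setminus U).$$
By (3),
$$V\le OPT+\tfrac12\big(\hat p(R)-p(U)\big)\le(3c+10)\,OPT.$$

*Case 2: $2n>m$.* In each pair of $M$, name one request the *leader* and the other the *follower*. An unpaired request is a leader. Consider the following bipartite assignment problem.

- Each request $i$ may take a driver $k$ of its own, at price $cost(k,\{i\})$.
- A follower $j$ may instead join its leader $i$, at price $2\sigma(i,j)$.

The problem is feasible because $n\ge\lceil m/2\rceil$. Let $V$ be its optimal value. By (1), an optimal solution yields an allocation that respects $M$ and costs at most $V$.

By duality, $V=\sum_i\alpha_i-\sum_k\beta_k$, where $\beta\ge0$, each follower $j$ with leader $i$ has $\alpha_j\le2\sigma(i,j)$, and every request $i$ has
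$$\alpha_i\le p(i):=\min_k\big(cost(k,\{i\})+\beta_k\big).$$
This $p$ is nonnegative and satisfies $|p(i)-p(j)|\le\sigma(i,j)$ for all $i,j$.

Take a leader $i$ with follower $j$, and put $s=\sigma(i,j)$. We claim that
$$\alpha_i+\alpha_j\le\tfrac12\big(p(i)+p(j)+\hat p(i)+\hat p(j)\big).$$
If $p(i),p(j)\le3s$, the right side is $p(i)+p(j)$ and the claim holds. Otherwise one value exceeds $3s$ and the other is at least $2s$, so $\hat p(i)+\hat p(j)\ge5s$. Since $p(j)\ge p(i)-s$, the right side is then at least $p(i)+2s\ge\alpha_i+\alpha_j$.

An unpaired request has $\alpha_i\le p(i)=\hat p(i)$. Summing and using (3),
$$\sum_i\alpha_i\le p(U)+\tfrac12p(R\setminus U)+3(c+3)\,OPT.$$
All requests are served in this case, so $U$ is the set of those who ride alone. Hence $p(U)+\frac12p(R\setminus U)$ is the sum, over nonempty $R_k$, of the average of $p$ on $R_k$. Each $i\in R_k$ satisfies $p(i)\le cost(k,R_k)+\beta_k$, so this sum is at most $OPT+\sum_k\beta_k$. Again $V\le(3c+10)\,OPT$.

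Finally, $3c+10<2^{36}$. $\square$

**Remark.** Let $|T|$ be even, let $S\subseteq T$ be nonempty, and take $p(x)=\delta(x,S)$. Contracting $S$ to a point gives the metric $\min\{\delta(x,x'),\,p(x)+p(x')\}$. In this metric, the cost of $M$ is at most the left side of Theorem 3. An optimal perfect matching costs $\delta(N)+p(U)$, where $N$ consists of its edges whose length is unchanged. So one perfect matching is a $(c+3)$-approximation under all such contractions at once.

## Concluding Remarks and Open Questions

With at most two requests per car, the decision of who may ride with whom can be made with no knowledge of the fleet, at a constant-factor loss in total distance. The best possible factor lies between $1+\sqrt3$ and $2^{36}$. The main open question is to narrow this gap, ideally with an algorithm simple enough to use.

It is also open whether universal groupings exist for cars that take three or more requests. Our sweep relies on addition modulo 2 and does not extend directly to that case.

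## References

Bei, X., and Zhang, S. 2018. Algorithms for trip-vehicle assignment in ride-sharing. In *AAAI*, volume 32.

Emek, Y.; Langner, T.; and Wattenhofer, R. 2011. The price of matching selfish vertices. *arXiv:1112.4632*.

Goemans, M. X., and Williamson, D. P. 1995. A general approximation technique for constrained forest problems. *SIAM Journal on Computing* 24(2):296–317.

Jia, L.; Lin, G.; Noubir, G.; Rajaraman, R.; and Sundaram, R. 2005. Universal approximations for TSP, Steiner tree, and set cover. In *STOC*, 386–395.

Lin, G.; Nagarajan, C.; Rajaraman, R.; and Williamson, D. P. 2010. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing* 39(8):3633–3669.

Luo, K., and Spieksma, F. C. R. 2020. Approximation algorithms for car-sharing problems. *arXiv:2007.03057*.

Luo, K., and Spieksma, F. C. R. 2022. Minimizing travel time and latency in multi-capacity ride-sharing problems. *Algorithms* 15(2):30.

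Matuschke, J.; Schmidt-Kraepelin, U.; and Verschae, J. 2019. Maintaining perfect matchings at low cost. In *ICALP*. arXiv:1811.10580.

Reingold, E. M., and Tarjan, R. E. 1981. On a greedy heuristic for complete matching. *SIAM Journal on Computing* 10(4):676–681.

Zhao, J.; Xiao, M.; and Su, Y. 2026. Improved algorithms for trip-vehicle assignment in ride-sharing. In *AAAI*, volume 40, 36556–36563.
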